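\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Stable rhythms of excitatory theta neuron networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can only store information in states that survive small disturbances. Here, we study identical, noiseless, tonically firing theta neurons with uniform excitatory coupling through an exponential synapse. We classify the periodic states in which each neuron fires once per period and at least three distinct phases are present. The dynamics conserves the phase distribution up to M\"obius transformations. We show that a M\"obius class contains such a state if and only if every synchronous cluster holds less than half of the neurons. The state is then unique up to a time shift, and it is locally exponentially stable within its class. This holds for every coupling strength and synaptic decay rate, in finite networks and in mean field theory. We also bound the finite size error near these states, and show that they attract distant initial states of their class when the synapse is slow enough.
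\end{abstract}

\section{Introduction}

Neurons communicate by spikes, and a population of neurons can carry information in the relative timing of its spikes as well as in their rate. Every spike also perturbs the cells that receive it. It is therefore not obvious which timing relations a strongly coupled network can maintain. The question can be made precise in the theta model~\cite{Ermentrout}, which describes a neuron by a single phase. We take the network of Qiu and Chow~\cite{QC} with uniform coupling and no noise,
\begin{align}
\dot\theta_i&=1-\cos\theta_i+(I+u)(1+\cos\theta_i),\label{eq:theta}\\
du&=-\beta u\,dt+\beta w\,dn.\label{eq:drive}
\end{align}
A neuron fires when its phase crosses $\pi$, and $n(t)$ is the mean number of spikes per neuron in $(0,t]$. The synaptic drive $u$ is right continuous. The phase distribution $\phi$ may be any probability measure on the circle. A sum of $N$ point masses $1/N$ gives the microscopic network, and a density gives mean field theory, with $dn=2\phi(\pi,t)\,dt$. An atom of $\phi$ is a synchronous cluster. We assume throughout that
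\[
I>0,\qquad w>0,\qquad 0<\beta<\infty,\qquad u(0)>0 .
\]

In~\cite{QC}, the stationary mean field solution is found to be stable for $w>0$ from the roots of a cubic (see also~\cite{DRM}). A cubic accounts for only three directions in an infinite dimensional space. The others are neutral, because (\ref{eq:theta}) moves all phases by a common M\"obius transformation~\cite{WS,MMS}. We call the M\"obius class of $\phi$ its \emph{pattern}. The network never forgets its pattern, and the stationary solution represents just one of them. We ask what takes the place of the stationary solution for the other patterns, and whether excitation keeps it stable.

We call a solution a \emph{rhythm} if it has at least three distinct phases and, for some $T>0$, $u(t+T)=u(t)$ and $\theta_i(t+T)=\theta_i(t)+2\pi$ for all neurons. We show that every rhythm is linearly stable within its pattern (Theorem~\ref{th:stable}). A pattern has a rhythm exactly when all of its atoms have mass less than $1/2$, and it then has only one (Theorem~\ref{th:unique}). A given initial state with such a pattern converges to this rhythm if $\beta$ is small enough (Theorem~\ref{th:slow}). For every $\beta$, each initial state near a rhythm converges to the rhythm of its own pattern, with bounds that do not depend on $N$ (Theorem~\ref{th:finite}).

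The M\"obius reduction has been applied to theta neurons in~\cite{Laing,PCP}. The closest work on finite networks is~\cite{DKTG}, which treats excitable neurons with delta or step pulses. It analyzes the splay state, in which spikes are evenly spaced, and finds a family of periodic solutions around it. For the sinusoidal phase models that arise by averaging at weak coupling, the global dynamics is known from a Lyapunov function on the hyperbolic plane~\cite{WS,CEM}. We know of no earlier classification or stability theorem for arbitrary patterns of (\ref{eq:theta})--(\ref{eq:drive}) outside the averaging limit.

\section{Reduced equation for uniform coupling}

Let $J=I+u$. The substitution $\tan(\theta/2)=-\dot\psi/\psi$ turns (\ref{eq:theta}) into Hill's equation
\begin{equation}
\ddot\psi+J\psi=0,\label{eq:hill}
\end{equation}
and spikes become zeros of $\psi$. Take a solution $\gamma(t)\in\mathbb R^2$ of (\ref{eq:hill}) with $\det(\gamma,\dot\gamma)=1$. Write $\gamma=h^{-1}\mathbf e(x)$, where $h>0$ and $\mathbf e(x)=(\cos x,\sin x)^{\mathsf T}$. Then $\dot x=h^2$, so we can use $x$ in place of time. A prime on $h$ will denote $d/dx$. Each neuron corresponds to a solution $\psi=h^{-1}\sin(x-a)$ with a constant label $a\in\mathbb R/\pi\mathbb Z$. Its phase is given by
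\begin{equation}
\tan(\theta/2)=hh'-h^2\cot(x-a),\label{eq:phase}
\end{equation}
and it fires when $x\equiv a$. Let $\mu$ be the distribution of the labels, extended periodically. Replacing $\gamma$ by $R\gamma$, with $R\in SL_2(\mathbb R)$, replaces $\mu$ by its image $R_*\mu$ under the action of $R$ on lines. Thus a pattern is an $SL_2(\mathbb R)$ orbit of measures $\mu$. The network equations become
\begin{equation}
h''+h=(I+u)h^{-3},\qquad du=\beta\,(w\,d\mu-uh^{-2}dx).\label{eq:reduced}
\end{equation}
This is a form of the Watanabe--Strogatz reduction~\cite{WS}.

The state $z=(h,h',u)$ lies in $\Omega=(0,\infty)\times\mathbb R\times(0,\infty)$. Solutions exist for all $x\ge0$, because $u$ stays positive and $\mathcal E=h'^2+h^2+Jh^{-2}$ obeys $d\mathcal E=h^{-2}du\le(\beta w/I)\,\mathcal E_-\,d\mu$. Here and below, a minus subscript denotes the left limit. Since $u$ grows at most linearly with the number of cycles, Sturm comparison shows that $t\to\infty$ as $x\to\infty$.

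Let $P_\mu:\Omega\to\Omega$ advance the state from $x=0$ to $x=\pi$. With $G_\mu(x)=\mu((0,x])$, the variables $(h,h',u-\beta wG_\mu)$ satisfy an ordinary differential equation whose right side is smooth in these variables and in $\beta$, and affine in $G_\mu$. Hence $P_\mu$ is smooth in $(z,\beta)$. By Gronwall's inequality, $P_\mu$ and $DP_\mu$ are locally Lipschitz in $(z,\mu)$ for the distance
\[
d(\mu,\tilde\mu)=\int_0^\pi|G_\mu-G_{\tilde\mu}|\,dx .
\]

For a rhythm, the monodromy matrix of (\ref{eq:hill}) fixes three lines, so it is $\pm1$. Since each neuron fires once per period,
\begin{equation}
\gamma(t+T)=-\gamma(t),\qquad x(t+T)=x(t)+\pi.\label{eq:closed}
\end{equation}
After a time shift, every rhythm with the pattern of $\mu$ therefore comes from a fixed point of $P_\mu$. Conversely, any fixed point satisfies (\ref{eq:closed}), and it gives a rhythm if the support of $\mu$ has at least three points.

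\section{Perturbation of a rhythm}

Fix a rhythm and perturb $h$ and $u$ at fixed $x$ and fixed $\mu$. Set $p=-2\,\delta h/h$ and $y=-\delta u/\beta$. In the time variable of the rhythm, the linearization of (\ref{eq:reduced}) is
\begin{equation}
\ddot p+4Jp=2\beta y,\qquad \dot y+\beta y=up.\label{eq:lin}
\end{equation}
For constant $u$ this gives $(\lambda+\beta)(\lambda^2+4J)=2\beta u$, which is the cubic of~\cite{QC}. In general $u$ is not known explicitly, and we will locate the Floquet multipliers using only (\ref{eq:closed}) and positivity.

Put $q=y/u$, $c=\dot p+2y$ and $d\nu=\beta w\,dn/u$. The measure $\nu$ is periodic, its atoms are less than $1$, and its support has at least three points per period. Equation (\ref{eq:lin}) becomes
\begin{equation}
dq=p\,dt-q_-\,d\nu,\qquad \dot p=c-2uq,\qquad \dot c=-2(I+J)p.\label{eq:qpc}
\end{equation}
On the plane of solutions $\psi$ of (\ref{eq:hill}), define two quadratic forms, with the right sides evaluated at time $t$:
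\[
Y_t(\psi)=q\dot\psi^2-p\,\psi\dot\psi+(c/2+Iq)\psi^2,\qquad E_t(\psi)=\dot\psi^2+I\psi^2 .
\]
Let $\psi_t(s)=\det(\gamma(t),\gamma(s))$ be the solution that vanishes at $t$ with unit slope. We have $\psi_{t+T}=-\psi_t$, and $\psi_t$ meets each line of solutions once per period. When we differentiate $Y_t(\psi)$, all of the $dt$ terms cancel and leave
\begin{equation}
dY_t=-q_-(t)\,E_t\,d\nu(t),\qquad q(t)=Y_t(\psi_t),\qquad p(t)=\partial_sY_t(\psi_s)\big|_{s=t}.\label{eq:Y}
\end{equation}
The change of variables from $(q,p,c)$ to $Y$ is $T$-periodic. Hence $DP_\mu$ is conjugate to the map $M:Y_0\mapsto Y_T$.

Let $\rho>0$ solve $d\rho=-\rho_-\,d\nu$ with $\rho(0)=1$. The map $Y\mapsto Y(\psi_t)E_t$ has rank one and trace one, so Liouville's formula and the product rule give
\begin{equation}
\det M=\rho(T)<1,\qquad d(1/\rho)=d\nu/\rho,\qquad d(q/\rho)=p\,dt/\rho.\label{eq:rho}
\end{equation}

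We need two properties of the kernel $k(t,s)=E_s(\psi_t)$, which is periodic in each variable. On $(t,t+T)$, the solution $\psi_t$ is positive and strictly concave, and $\partial_sk=-2u\psi_t\dot\psi_t$. So $k(t,\cdot)$ starts at $1$, decreases to a minimum, and then increases back to $1$. In particular,
\begin{equation}
0<k(t,s)<1\quad\text{for }s\not\equiv t,\qquad \int_t^{t+T}|\partial_sk|\,ds\le2(1-\min k).\label{eq:k}
\end{equation}
The second property is
\begin{equation}
\det\,[k(t_i,t_j)]_{i,j=1}^3>0\qquad\text{for }t_1<t_2<t_3<t_1+T.\label{eq:det}
\end{equation}
To prove it, keep $\gamma$ fixed and replace $I$ in the definition of $E_t$ by $\iota\in[0,I]$. The diagonal entries remain $1$ and the others remain less than $1$. At $\iota=0$ the entries are $\det(\gamma(t_i),\dot\gamma(t_j))^2$, and the determinant factors as
\[
2\prod_{i<j}\det(\gamma(t_i),\gamma(t_j))\,\det(\dot\gamma(t_i),\dot\gamma(t_j)).
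\]
This is positive, since $\gamma$ and $\dot\gamma$ both turn counterclockwise, through an angle $\pi$ per period.

It remains to see that the determinant cannot vanish for $\iota>0$. A quadratic form is determined by its values on three lines, so a zero would make the forms $E_{t_j}$ linearly dependent. They are positive definite and distinct, and they have the same determinant. After renumbering, we would have $E_{t_1}=\alpha_2E_{t_2}+\alpha_3E_{t_3}$ with $\alpha_2,\alpha_3>0$. Superadditivity of $\sqrt{\det}$ gives $\alpha_2+\alpha_3\le1$, while evaluation on $\psi_{t_1}$ gives $\alpha_2+\alpha_3>1$. This proves (\ref{eq:det}).

\section{Floquet multipliers}

The arguments in this section do not use the relation between $\nu$ and $u$. They apply equally when $\nu$ is replaced by $\epsilon\nu$ with $0<\epsilon\le1$, and we will use this freedom at the end.

\paragraph{A positive multiplier.}
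Suppose $Y_{t_1}$ is positive definite. If $q$ had a last zero $t_0<t_1$, then (\ref{eq:Y}) would give $Y_{t_0}\ge Y_{t_1}$, and so $q(t_0)>0$. Thus $Y_t\ge Y_{t_1}$ for all $t\le t_1$. By continuity, the same holds when $Y_{t_1}$ is positive semidefinite. The Perron--Frobenius theorem for cones, applied to $M^{-1}$, then gives a nonzero solution with $Y_t\ge0$ and $Y_{t+T}=\lambda_0Y_t$, where $0<\lambda_0\le1$.

No nonzero semidefinite solution is periodic. Indeed, periodicity would force $q_-\,d\nu=0$, so $Y$ would be a constant form that vanishes on three lines. Hence $\lambda_0<1$ and $Y_t=\int_{(t,\infty)}q_-E\,d\nu$, which shows that $q>0$. Let $Z(t)=\int_{(t,\infty)}q_-\,d\nu$. By (\ref{eq:k}) we have $q_-<Z_-$, so $d(Z/\rho)=(Z_--q_-)\,d\nu/\rho$ is a nonzero positive measure on each period. Therefore $\lambda_0=Z(T)/Z(0)>\rho(T)=\det M$. The other two multipliers then satisfy
\begin{equation}
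0<\lambda_1\lambda_2<1.\label{eq:product}
\end{equation}

\paragraph{The multiplier $-1$.}
Suppose $Y_{t+T}=-Y_t$. Let $\zeta$ be the antiperiodic primitive of $q_-\,d\nu$, and let $\xi=q+\zeta$, which is continuous. We have $2Y_t=\int_{(t,t+T]}E_s\,d\zeta(s)$. Evaluating on $\psi_t$ and integrating by parts gives
\[
\xi(t)=-\frac12\int_t^{t+T}\zeta(s)\,\partial_sk(t,s)\,ds,\qquad\text{so}\qquad\sup|\xi|\le(1-\min k)\sup|\zeta| .
\]
On the other hand, $d(\zeta/\rho)=\xi\,d(1/\rho)$, and integration from $-\infty$ gives $\sup|\zeta|\le\sup|\xi|$. Hence $\zeta=0$ and $Y=0$, so $-1$ is not a multiplier.

\paragraph{The multiplier $+1$: fewer than four zeros.}
Suppose $Y$ is a nonzero periodic solution. If it were semidefinite at one time, it would be semidefinite at all earlier times, which we have excluded. So $Y_t$ is always indefinite, and $p\ne0$ at each zero of $q$. By (\ref{eq:rho}), these zeros are isolated and $q$ changes sign at each of them, in the direction given by $p$. Periodicity requires
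\begin{equation}
\int_{(0,T]}q_-E_t\,d\nu=0,\label{eq:orth}
\end{equation}
so $q$ has zeros. Suppose it has exactly two per period, $t_1$ and $t_2$. We argue as in the proofs of four vertex theorems~\cite{OT}. By (\ref{eq:det}), the forms $E$ at three cyclically ordered times are a basis, and its orientation is constant by continuity. Hence $\det(E_{t_1},E_{t_2},E_t)$ vanishes only at $t_1$ and $t_2$, and changes sign there. Its product with $q_-$ has one sign, which contradicts (\ref{eq:orth}) because $\nu$ is not supported on two points. So $q$ has at least four zeros per period.

\paragraph{The multiplier $+1$: four or more zeros.}
Let $t'<t''$ be consecutive zeros with $q>0$ between them. The function $s\mapsto Y_{t''}(\psi_s)$ is positive on a single arc modulo $T$. This arc ends at $t''$ because $p(t'')<0$. It omits $t'$ because $Y_{t''}\le Y_{t'}$. Thus
\begin{equation}
\emptyset\ne\{s:Y_{t''}(\psi_s)>0\}\subset(t',t'')+T\mathbb Z,\label{eq:arc}
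\end{equation}
and the same holds with the signs of $q$ and $Y$ reversed.

Choose $\tau_0<\tau_1<\tau_0+T$ to maximize $\det(\gamma(\tau_0),\gamma(\tau_1))$. The pair $(\tau_1,\tau_0+T)$ is also a maximizer, so whatever we prove for $[\tau_0,\tau_1]$ holds for the adjacent intervals. Write $\psi^0=\psi_{\tau_0}$ and $\psi^1=\psi_{\tau_1}$, and denote the entries of a form in this basis by $Y^{00},Y^{01},Y^{11}$. Maximality gives $\dot\psi^0(\tau_1)=\dot\psi^1(\tau_0)=0$. On $(\tau_0,\tau_1)$ we have $\psi^0>0>\psi^1$, so $\dot\psi^0$ decreases from $1$ to $0$ and $\dot\psi^1$ increases from $0$ to $1$.

The entry $E_s^{01}=\dot\psi^0\dot\psi^1+I\psi^0\psi^1$ vanishes at both ends of this interval, and nowhere in between by (\ref{eq:det}). Its derivative $-u\,\partial_s(\psi^0\psi^1)$ is positive just after $\tau_0$. Hence, for $\tau_0<s<\tau_1$,
\begin{equation}
0<E_s^{01}\le\frac{\dot\psi^1(s)}{\dot\psi^0(s)}\,E_s^{00}.\label{eq:E01}
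\end{equation}
The ratio $m=-\psi^0(s)/\psi^1(s)$ increases from $0$ to $\infty$, and
\[
\psi^0+m\psi^1=g(m)\,\psi_s,\qquad g(m)=\dot\psi^0(s)+m\dot\psi^1(s),\qquad g'(m)=\dot\psi^1(s).
\]
So $g$ is convex, with $g(0)=1$ and $0<g'<1$ for $m>0$.

Suppose that consecutive zeros $t_1<t_2$ lie in $[\tau_0,\tau_1]$, with $q>0$ between them. By (\ref{eq:arc}), $Y_{t_2}$ has nonpositive diagonal entries and is positive on $\psi^0+m\psi^1$ for some $m>0$. Together with (\ref{eq:Y}) and (\ref{eq:E01}), this gives
\begin{equation}
Y^{01}_{t_1}\ge Y^{01}_{t_2}>0.\label{eq:offdiag}
\end{equation}
The signs are reversed if $q<0$ between the zeros. It follows that $[\tau_0,\tau_1]$ cannot contain three zeros. So $q$ has exactly two zeros $t_1<t_2$ in $(\tau_0,\tau_1)$ and exactly two in $(\tau_1,\tau_0+T)$. Changing the sign of $Y$ if necessary, we take $q<0$ at $\tau_0$ and $\tau_1$. We will show that
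\begin{equation}
|q(\tau_1)|<|q(\tau_0)|.\label{eq:decay}
\end{equation}

The forms $A=Y_{t_1}-Y_{\tau_0}$, $B=Y_{t_1}-Y_{t_2}$ and $Y_{\tau_1}-Y_{t_2}$ are integrals of $E_s$ against positive measures on $(\tau_0,t_1]$, $(t_1,t_2]$ and $(t_2,\tau_1]$, respectively. Set $b=Y_{t_1}^{01}>0$, $H=-Y_{t_2}^{11}$ and $m_j=m(t_j)$. Then $H\ge|q(\tau_1)|$, and $Y_{\tau_1}^{01}>0$ by (\ref{eq:offdiag}). The latter inequality for the preceding interval, whose basis is $(-\psi^1,\psi^0)$, reads $Y_{\tau_0}^{01}<0$.

The zero of $q$ before $t_1$ lies in $(\tau_1-T,\tau_0)$, so (\ref{eq:arc}) with reversed signs gives $Y_{t_1}^{11}\ge0$. Since $Y_{t_1}$ vanishes on $\psi^0+m_1\psi^1$, we obtain
\[
Y_{t_1}^{00}\le-2bm_1,\qquad B^{11}\ge H>0.
\]
The ratio $\dot\psi^1/\dot\psi^0$ is increasing, so (\ref{eq:E01}) now gives
\[
b<A^{01}\le\frac{\dot\psi^1(t_1)}{\dot\psi^0(t_1)}A^{00}\le\frac{\dot\psi^1(t_1)}{\dot\psi^0(t_1)}\big(|q(\tau_0)|-2bm_1\big).
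\]
Because $\dot\psi^0(t_1)+2m_1\dot\psi^1(t_1)\ge g(m_1)\ge1$, this implies $b<g'(m_1)|q(\tau_0)|$. Let $\Lambda=2g'(m_1)(m_2-m_1)$. Since $Y_{t_2}$ vanishes on $\psi^0+m_2\psi^1$,
\begin{equation}
B^{00}+2m_2B^{01}+m_2^2H=Y_{t_1}^{00}+2bm_2\le2b(m_2-m_1)<\Lambda|q(\tau_0)|.\label{eq:upper}
\end{equation}
For a lower bound, take $s\in[t_1,t_2]$ and $m=m(s)$. Using $E_s(\psi^0+m\psi^1)=g(m)^2$, $E_s^{01}\ge0$, $E_s^{11}\le1$ and the convexity of $g$, we find
\begin{align*}
E_s^{00}+2m_2E_s^{01}+m_2^2E_s^{11}&\ge\big[g(m)^2+(m_2-m)^2\big]E_s^{11}\\
&\ge2\big[g(m)-1+m_2-m\big]E_s^{11}\ \ge\ \Lambda E_s^{11}.
\end{align*}
The same inequality holds for $B$. Multiplying it by $H/B^{11}\le1$ shows that the left side of (\ref{eq:upper}) is at least $\Lambda H$. This proves (\ref{eq:decay}). Applying (\ref{eq:decay}) to the next interval as well gives $|q(\tau_0+T)|<|q(\tau_0)|$, which contradicts periodicity. So $+1$ is not a multiplier.

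\paragraph{Stability.}
Let $M_\epsilon$ be the monodromy for the measure $\epsilon\nu$. We have $M_\epsilon=1-\epsilon L+O(\epsilon^2)$, where $LY=\int_{(0,T]}Y(\psi_t)E_t\,d\nu$. By the Cauchy--Binet formula and (\ref{eq:det}),
\[
\det L=\frac16\iiint\det[k(t_i,t_j)]\,d\nu(t_1)\,d\nu(t_2)\,d\nu(t_3)>0 .
\]
Thus $\det(1-M_\epsilon)$ and $\det(1+M_\epsilon)$ are positive for small $\epsilon$. Neither vanishes for $0<\epsilon\le1$, so both are positive at $\epsilon=1$. Since $0<\lambda_0<1$, the real quadratic $(\lambda-\lambda_1)(\lambda-\lambda_2)$ is positive at $\lambda=\pm1$. With (\ref{eq:product}), this puts both roots inside the unit circle, and we have proved the following.

\begin{theorem}\label{th:stable}
Let $I,w,\beta>0$, and let the support of $\mu$ have at least three points. At every fixed point of $P_\mu$, all three eigenvalues of $DP_\mu$ have modulus less than one.
\end{theorem}

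\section{Existence and uniqueness}

Theorem~\ref{th:stable} shows that a rhythm can be continued as $\mu$ varies. To count the rhythms, we must find out when a fixed point can leave every compact subset of $\Omega$.

We first show that \emph{if $\mu$ is supported on at most two points and $P_\mu$ has a fixed point, then $\mu$ consists of two atoms of mass $1/2$}. Shift time so that all spikes lie in $\{0,\tau\}+T\mathbb Z$ with $0<\tau<T$, where $\tau$ is arbitrary if there is one atom. Let $\tilde u(t)=u(t+\tau)$. The difference $u-\tilde u$ is a multiple of $e^{-\beta t}$ on each of the at most three arcs cut out by $0,\pm\tau$ modulo $T$. Hence there are times $t'\le t''<t'+T$ such that it has one weak sign on $(t',t'')$ and the opposite weak sign on $(t'',t'+T)$.

Take a nonzero solution $\psi$ of (\ref{eq:hill}) that vanishes at $t'$, and a nonzero solution $\tilde\psi$ of the equation with drive $\tilde u$ that vanishes at $t''$. Their Wronskian is periodic by (\ref{eq:closed}), so
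\[
\int_0^T(u-\tilde u)\,\psi\tilde\psi\,dt=0 .
\]
The integrand has one sign, which forces $u=\tilde u$. The jumps of $u$ at $0$ and $\tau$ are then equal, as claimed.

Next we show that \emph{if $\mu_j\to\mu$ in total variation and $\mu$ has no atom of mass exactly $1/2$, then any sequence of fixed points $z_j$ of $P_{\mu_j}$ has a subsequence converging in $\Omega$}. For any fixed point, $\int_0^Tu\,dt=w$ and $e^{\beta t}u$ is nondecreasing. These facts and Sturm comparison give
\[
\frac{we^{-\beta T}}T\le u\le\frac{we^{\beta T}}T,\qquad I\le\frac{\pi^2}{T^2}\le I+\frac{we^{\beta T}}T .
\]
So $T_j$ and $u_j$ are bounded above and below by positive constants. By Helly's theorem, we may assume that $T_j$ converges, $u_j$ converges almost everywhere, and $dn_j$ converges vaguely.

Let $R_j$ be the inverse of the matrix
\[
\big(\gamma_j(0),\dot\gamma_j(0)\big)=\begin{pmatrix}1/h_j(0)&-h_j'(0)\\0&h_j(0)\end{pmatrix}.
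\]
The curves $R_j\gamma_j$ have the same initial data, so they converge locally in $C^1$. Equations (\ref{eq:drive}), (\ref{eq:hill}) and (\ref{eq:closed}) pass to the limit. The limit is therefore a fixed point of $P_{\hat\mu}$, where $\hat\mu$ is the weak limit of $(R_j)_*\mu_j$, and hence also of $(R_j)_*\mu$.

Suppose $R_j$ is unbounded. Along a subsequence, $R_j/\|R_j\|$ tends to a matrix of rank one, with kernel $a$. All lines other than $a$ are sent toward the image of this matrix, and we may assume that $R_ja$ converges too. Then $\hat\mu$ is a sum of two point masses, possibly at the same point, with weights $\mu(\{a\})$ and $1-\mu(\{a\})$. This contradicts the first claim. So $R_j$ is bounded, and the second claim follows.

Now consider a line segment of measures, each with at least three points in its support and no atom of mass $1/2$. By Theorem~\ref{th:stable}, the implicit function theorem and the compactness just proved, the number of fixed points is finite and constant along the segment.

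If every atom of $\mu$ has mass less than $1/2$, we join $\mu$ to the uniform measure. There (\ref{eq:reduced}) is autonomous, and a nonconstant periodic solution would have the multiplier $1$. So the solution is constant, with $h^4=I+u$ and $u=wh^2/\pi$. These equations have exactly one solution in $\Omega$, which is the stationary state of~\cite{QC}. Hence $P_\mu$ has exactly one fixed point.

Suppose instead that $\mu(\{a\})\ge1/2$ and that the support has at least three points. We use the segment $(1-\sigma)\mu+\sigma\delta_a$. A fixed point at $\sigma=0$ would persist for small $\sigma>0$, and then for all $\sigma<1$. Compactness would give a fixed point of $P_{\delta_a}$, which is impossible by the first claim. This completes the classification.

\begin{theorem}\label{th:unique}
Let $I,w,\beta>0$. A pattern contains a rhythm if and only if each of its atoms has mass less than $1/2$. The rhythm is then unique up to a time shift.
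\end{theorem}

In particular, for $N\ge3$ neurons with distinct phases in a given cyclic order, there is exactly one rhythm for each value of the $N-3$ independent cross ratios.

\section{Slow synapse case}

For small $\beta$, averaging leads to a gradient flow of the kind found in~\cite{WS,CEM}, and we can follow solutions that start far from the rhythm. Assume that all atoms of $\mu$ are less than $1/2$. Define the positive definite matrix
\[
S=J^{1/2}\gamma\gamma^{\mathsf T}+J^{-1/2}\dot\gamma\dot\gamma^{\mathsf T},\qquad\det S=1 .
\]
At $x=0$, the pair $(S,u)$ is a smooth global coordinate on $\Omega$. The matrix $S$ changes only through $J$, with
\[
\frac{\partial S}{\partial J}=\frac1{2J}\Big(\frac{2\,\mathbf e\mathbf e^{\mathsf T}}{\mathbf e^{\mathsf T}S^{-1}\mathbf e}-S\Big).
\]
For $\beta=0$, a cycle takes time $\pi/\sqrt J$, and the time average of this expression is zero. So $P_\mu=\mathrm{id}+\beta F+O(\beta^2)$ in $C^1$ on compact sets, where $F$ is the vector field
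\[
\dot u=w-\frac{\pi u}{\sqrt{I+u}},\qquad\dot S=-\frac{w}{I+u}\nabla f(S),\qquad f(S)=\int\log(\mathbf e^{\mathsf T}S^{-1}\mathbf e)\,d\mu .
\]
The gradient is taken in the hyperbolic metric $\mathrm{tr}\,(S^{-1}dS)^2$ on $\{\det S=1\}$.

The integrand of $f$ is a Busemann function. Its Hessian is nonnegative and vanishes only along the geodesic toward its boundary point. Since the support of $\mu$ has at least three points, $f$ has a positive definite Hessian. Along a ray toward the boundary point $a$, the limiting slope of $f$ is a positive multiple of $1-2\mu(\{a\})$. Hence $f$ is proper and has a unique minimum, the conformal barycenter of Douady and Earle~\cite{DE}. The equation for $u$ also has a unique attracting equilibrium, so $F$ has a globally attracting, linearly stable zero.

In an adapted norm, $P_\mu$ is a contraction of a fixed small ball about this zero for all small $\beta>0$. The iterates of a given point follow the flow of $F$ for $O(1/\beta)$ steps with error $O(\beta)$, so they enter the ball. They then converge exponentially to the fixed point. The time $t(x)=\int_0^xh^{-2}dx$ therefore differs from that of the rhythm by a constant plus an exponentially small term. Equation (\ref{eq:phase}) gives the convergence of the phases.

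\begin{theorem}\label{th:slow}
Fix $I,w>0$, an initial drive $u(0)>0$, and an initial phase distribution whose atoms all have mass less than $1/2$. There is a $\beta_0>0$, depending on these data, such that for $0<\beta<\beta_0$ the phases converge exponentially to those of a time shift of the rhythm with the same pattern.
\end{theorem}

\section{Analysis of finite $N$ effects}

We return to arbitrary $\beta$ and allow the perturbation to change the pattern, as happens when a density is replaced by $N$ neurons. Take a rhythm with initial state $(\phi,u(0))$ and any other initial state $(\tilde\phi,\tilde u(0))$. Let
\[
\Delta=|\tilde u(0)-u(0)|+\int_{-\pi}^{\pi}\big|\tilde\phi([-\pi,\theta])-\phi([-\pi,\theta])\big|\,d\theta .
\]
We label both populations using the same $h(0)$ and $h'(0)$. At $x=0$, Eq.~(\ref{eq:phase}) is a bi-Lipschitz map between labels in $(0,\pi]$ and phases in $[-\pi,\pi)$, so $d(\mu,\tilde\mu)=O(\Delta)$.

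By Theorem~\ref{th:stable}, there is a norm in which $\|DP_\mu\|<1$ at the fixed point $z_\mu$. For small $\Delta$, the maps $P_{\tilde\mu}$ are then uniform contractions of a ball about $z_\mu$, and their fixed points satisfy $z_{\tilde\mu}-z_\mu=O(\Delta)$. As functions of $x$, the perturbed $(h,h')$ thus stay within $O(\Delta)$ of the original rhythm and approach the new one exponentially.

Integrating $dt=h^{-2}dx$, we find that the perturbed time differs from the original one by $O(\Delta x)$. It differs from that of the new rhythm by a constant plus an exponentially decaying term of order $\Delta$. Finally, $(h,h')$ is Lipschitz in $x$, and the lifted phase in (\ref{eq:phase}) is Lipschitz in $(h,h',x-a)$ when $(h,h')$ lies in a compact set. This gives the following.

\begin{theorem}\label{th:finite}
Let $I,w,\beta>0$ and fix a rhythm. There are $\delta,C,\kappa>0$, depending only on the rhythm and the parameters, such that every initial state with $\Delta<\delta$ has these properties.
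\begin{enumerate}
\item Its pattern has a rhythm, whose period is within $C\Delta$ of the original period. After a time shift of this rhythm, the phase of every neuron is within $C\Delta e^{-\kappa t}$ of its phase in the rhythm.
\item Its phase distribution at time $t\ge0$ is within $C\Delta(1+t)$ of that of the original rhythm, in the Wasserstein distance $W_1$ on the circle.
\end{enumerate}
\end{theorem}

Suppose we draw $N$ phases independently from $\phi$ and keep the same drive. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} bounds the probability that the empirical distribution function deviates anywhere by more than $r$ by $2e^{-2Nr^2}$. So $\Delta=O(N^{-1/2})$ in probability, and the microscopic network converges to a periodic orbit with probability at least $1-2e^{-N\delta^2/(2\pi^2)}$. For each fixed $\beta$, the mean field rhythm remains accurate for times $o(\sqrt N)$.

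\section{Discussion and future direction}

We have found that the stationary state of the excitatory network is one member of an infinite dimensional family of stable rhythms. A rhythm with constant drive has a constant firing rate, and so has the uniform pattern. By Theorem~\ref{th:finite}, a small perturbation that changes the pattern of the stationary state therefore leaves a permanent oscillation. The set of patterns that can be held does not depend on the positive parameters $I$, $w$ and $\beta$. The signs do matter. For $w<0$ the stationary state is unstable~\cite{QC}, and for $I<0$ and $w>2\pi\sqrt{-I}$ the uniform pattern has two stationary states.

The mechanism has a geometric description. The forms $E_t/\sqrt I$ trace a closed curve in the hyperbolic plane, and (\ref{eq:k}) says that excitation makes this curve horospherically convex. In the formal limit $\beta\to\infty$, Eq.~(\ref{eq:reduced}) becomes $h(h''+h)-Ih^{-2}=w\mu$. In terms of $h^2/\sqrt I$ and the angle $2x$, this is the planar horospherical $p$-Minkowski problem of Li and Xu~\cite{LX} with $p=0$. For $I=0$ it is the even logarithmic Minkowski problem, where the same threshold $1/2$ appears as the subspace concentration condition~\cite{Stancu,BLYZ}. Those problems are variational, whereas our proofs concern finite $\beta$ and do not use their results.

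We have not shown that the rhythm attracts its whole pattern when $\beta$ is large, and our results do not exclude other attractors that repeat only after several spikes per neuron. It would be useful to know whether such attractors exist, and how weak noise or spatially dependent coupling moves the network along the family of rhythms.

\end{document}
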